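# On the constraint qualifications that stopping criteria can reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential optimality condition is the limit form of a stopping criterion. Each one has a weakest constraint qualification (CQ) under which it implies the Karush-Kuhn-Tucker (KKT) conditions. We determine which CQs arise in this way for polynomial constraints with rational data. Call a condition *checkable* if its test is a polynomial-size formula of real equations and inequalities, whose size does not depend on the tolerance and which may refer to the candidate point. We prove that the weakest CQs of checkable conditions are exactly the CQs in the complexity class $\forall\mathbb R$ that hold whenever every objective has multipliers. We then classify the main CQs, with hardness already for quadratic constraints. Quasi-normality and the error bound are $\forall\mathbb R$-complete, Abadie's CQ is $\forall\exists\mathbb R$-complete, and Guignard's CQ is complete for the class with one Boolean universal and one real existential quantifier block. A checkable condition that implies KKT under Abadie's or Guignard's CQ exists if and only if $\exists\mathbb R=\forall\mathbb R$. For $C^\infty$ data and tests that inspect derivatives at a bounded number of points, the impossibility is unconditional.

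**Keywords:** Nonlinear optimization, Sequential optimality conditions, Constraint qualifications, Stopping criteria, Existential theory of the reals.

## 1 Introduction

We study the problem

$$\text{Minimize } f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$. Let $F$ be its feasible set and fix $x^*\in F$. Write $T(x)$ for the Bouligand tangent cone to $F$ at $x$, and $T=T(x^*)$. The linearized cone and its polar are

$$L=\{d\mid \nabla h(x^*)^Td=0,\ \nabla g_j(x^*)^Td\le0\text{ if }g_j(x^*)=0\},$$

$$K=L^\circ=\{\nabla h(x^*)\lambda+\nabla g(x^*)\mu\mid \mu\ge0,\ \mu_jg_j(x^*)=0\ \forall j\}.$$

The limiting normal cone $N$ consists of the limits of vectors $v^k\in T(x^k)^\circ$ with $x^k\in F$ and $x^k\to x^*$. Always $T\subset L$ and $K\subset T^\circ\subset N$.

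The point $x^*$ is KKT when $-\nabla f(x^*)\in K$. The vectors $-\nabla f(x^*)$ of the smooth objectives that have a local minimum on $F$ at $x^*$ form exactly the cone $T^\circ$ [15], [20, Theorem 6.11].

**Definition 1.** At $x^*$ we say that

1. *quasi-normality* (QN) holds if there are no $(\lambda,\mu)\ne0$ with $\mu\ge0$ and $\nabla h(x^*)\lambda+\nabla g(x^*)\mu=0$, together with $x^k\to x^*$, such that $\lambda_ih_i(x^k)>0$ whenever $\lambda_i\neq0$ and $\mu_jg_j(x^k)>0$ whenever $\mu_j>0$;
2. the *error bound* (EB) holds if $\operatorname{dist}(x,F)\le\kappa\|(h(x),g(x)_+)\|$ for some $\kappa$ and all $x$ near $x^*$;
3. the *limiting Guignard* CQ (LG) holds if $N=K$;
4. *Abadie's* CQ holds if $T=L$;
5. *Guignard's* CQ holds if $T^\circ=K$.

The name LG is ours. The equality itself is the usual chain rule for limiting normals. For twice continuously differentiable constraints,

$$\text{QN}\Rightarrow\text{EB}\Rightarrow\text{LG}\Rightarrow\text{Abadie}\Rightarrow\text{Guignard}. \tag{1}$$

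The first two implications are in [18] and [16]. The third follows from $N^\circ\subset T$ [20, Theorems 6.26 and 6.28]. A *CQ* is any property of the constraints at $x^*$ that implies Guignard's.

Solvers stop at points that pass a test with some tolerance. Letting the tolerance vanish gives a sequential optimality condition, such as approximate KKT (AKKT) [4] or its complementary and positive versions [11, 3]. These conditions hold at every local minimizer. A CQ under which such a condition implies KKT is called *strict* for it. The weakest strict CQ has been computed for many conditions [9, 10, 3, 5]. Recent convergence theory for augmented Lagrangian methods rests on relaxed quasi-normality and the error bound [7, 6, 17]. It is natural to ask how far this progression can go.

Our starting point is the paper of Andreani, Haeser, Schuverdt, Secchin and Silva [8] on the scaled stopping criterion for ALGENCAN. Without abstract constraints, the weakest strict CQ of their Scaled-PAKKT condition is

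$$\text{QN}\quad\text{or}\quad K=\mathbb R^n. \tag{2}$$

They found it surprising that a classical CQ appears here in place of a tailored one. Their proofs show that Scaled-PAKKT holds exactly when $x^*$ is KKT or QN fails. A scaled test therefore produces either multipliers or a certificate that a CQ fails.

We show that this mechanism accounts for all weakest strict CQs. For polynomial constraints with rational data, and the checkable conditions of Definition 2, we prove the following.

- The weakest strict CQs are exactly the CQs that hold when $K=\mathbb R^n$ and whose failure has a short real certificate (Theorem 1).
- The conditions in (1) have the complexities in the table below (Theorems 2 and 3).
- A checkable condition for which LG, Abadie's or Guignard's CQ is strict exists if and only if $\exists\mathbb R=\forall\mathbb R$. The same equality is equivalent to the existence of a weakest member in the whole family of strict CQs (Theorems 4 and 5).

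| Condition | Complete for |
|---|---|
| QN, EB, condition (2) | $\forall\mathbb R$ |
| LG, Abadie | $\forall\exists\mathbb R$ |
| Guignard | $\forall_{0,1}\exists\mathbb R$ |

The equality $\exists\mathbb R=\forall\mathbb R$ is a real analogue of NP = coNP. It is conjectured to be false, and it would place the entire polynomial hierarchy inside $\exists\mathbb R$. For $C^\infty$ data and tests that use a bounded number of evaluation points, no conjecture is needed (Theorem 6).

Throughout, the size of a test is independent of the tolerance, as it is for the conditions cited above. Without this restriction, a test on polynomial data could wait for a tiny tolerance and then run quantifier elimination.

The hardness of recognizing local minimizers is classical [19]; see also [2]. Complexity questions about error bounds for linear systems are studied in [24]. Bürgisser and Cucker [13] classified local properties of semialgebraic sets, such as having a given isolated point, and we use their infinitesimal quantifier. Treating an optimality condition as a proof system follows an idea of Cook and Reckhow [14]. We know of no earlier characterization of the weakest strict CQs, or classification of Abadie's and Guignard's CQs.

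Section 2 defines checkable conditions and characterizes their weakest CQs. Section 3 classifies the CQs in (1). Section 4 proves the limits on stopping criteria, and Section 5 concludes.

**Notation.** Norms are Euclidean, $C^\circ$ is the polar of a cone $C$, and $z_+$ is the componentwise positive part. The coordinate vector of a variable $t$ is $e_t$. LICQ means linear independence of the active constraint gradients. For a polynomial $q(z)$ of degree at most two, $\hat q(z,s)=s^2q(z/s)$ is its homogenization to a quadratic form.

## 2 Checkable sequential optimality conditions

Polynomials have rational coefficients and are written as sums of monomials, with exponents in unary. A *formula* combines polynomial equations and inequalities using Boolean connectives and real quantifiers.

The classes $\exists\mathbb R$, $\forall\mathbb R$, $\forall\exists\mathbb R$ and $\exists\forall\mathbb R$ consist of the problems that reduce in polynomial time to the truth of sentences with the indicated quantifier blocks [21, 22]. One has NP $\subset\exists\mathbb R\subset$ PSPACE. A language belongs to $\forall_{0,1}\exists\mathbb R$ if it has the form

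$$\{I\mid (I,a)\in B\text{ for all }a\in\{0,1\}^{r}\},$$

where $B\in\exists\mathbb R$ and $r$ is a polynomial in the length of $I$. This class contains $\Pi_2^{\mathrm P}$.

As in [13], $\mathsf H\varepsilon\,\psi(\varepsilon)$ means that $\psi(\varepsilon)$ holds for all sufficiently small $\varepsilon>0$. The next lemma is a known device (see [13, 22]), which we prove in the form needed.

**Lemma 1.** *Fix an integer $k$.*

*(a) There is a constant $C$ with the following property. Let $\psi(\varepsilon)$ be a prenex formula of length $\ell\ge2$, with one free variable and at most $k$ quantifier blocks. Then its truth value is constant on $(0,2^{-2^M}]$, where $M=\ell^C$.*

*(b) A sentence $\mathsf H\varepsilon_1\cdots\mathsf H\varepsilon_k\,\exists w\,\varphi$, with $\varphi$ quantifier-free, can be turned in polynomial time into an equivalent existential sentence. The same holds with the prefix $\exists w\forall z$ in place of $\exists w$, and then the result has prefix $\exists\forall$.*

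*Proof.* By effective quantifier elimination [12, Theorem 14.16], $\psi$ is equivalent to a quantifier-free formula whose polynomials have integer coefficients of bit size $2^{\ell^{O(1)}}$. The exponent depends only on $k$. A nonzero root of an integer polynomial with coefficients bounded by $B$ has modulus at least $1/(1+B)$. This proves (a).

For (b), each $\mathsf H$ abbreviates two quantifiers. So (a) applies to the formula that follows $\mathsf H\varepsilon_1$, and we may replace $\varepsilon_1$ by $\eta_M$, where

$$\eta_0=\tfrac12,\qquad \eta_{j+1}=\eta_j^2\quad(0\le j<M). \tag{3}$$

These equations have a unique solution, so the $\eta_j$ can be added to the block $\exists w$. The length grows polynomially. Repeat this $k$ times. □

A *system* is a triple $(h,g,x^*)$, with polynomial maps $h,g$ and a rational feasible point $x^*$.

**Definition 2.** Suppose that a polynomial-time algorithm assigns to each system a quantifier-free formula $\Phi(\varepsilon,x,v,w)$. Let $N_\Phi$ be the set of $v\in\mathbb R^n$ for which there are sequences with

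$$0<\varepsilon_k\to0,\qquad x^k\to x^*,\qquad v^k\to v,\qquad \Phi(\varepsilon_k,x^k,v^k,w^k)\text{ true}.$$

The point $x^*$ *satisfies* $\Phi$ for the objective $f$ if $-\nabla f(x^*)\in N_\Phi$. We call $\Phi$ a *checkable condition* if every local minimizer satisfies it, that is, if $T^\circ\subset N_\Phi$ for every system. Its *weakest strict CQ* is the property $N_\Phi\subset K$.

Here $\varepsilon$ is the tolerance and $v$ stands for $-\nabla f(x)$. The variables $w$ are unrestricted and need not stay bounded. They can hold multipliers, penalty parameters, further points and intermediate results.

For example, AKKT is obtained with $w=(\lambda,\mu)$ and the formula

$$\|v-\nabla h(x)\lambda-\nabla g(x)\mu\|^2\le\varepsilon,\qquad\mu\ge0,\qquad [\,\mu_j\le\varepsilon\ \text{ or }\ g_j(x)\ge-\varepsilon\,]\ \ \forall j.$$

Complementary AKKT adds $|\lambda_ih_i(x)|\le\varepsilon$ and $|\mu_jg_j(x)|\le\varepsilon$. Scaled-PAKKT is also checkable, by the construction in Theorem 1 together with Theorem 2.

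Definition 2 allows $\Phi$ to depend on $x^*$, which makes our negative results stronger. A test used inside a solver does not know $x^*$, and for such tests there is an elementary ceiling. The argument is close to the one used in [9] to derive Abadie's CQ from cone-continuity.

**Proposition 1.** *Let $\Phi$ be any relation between $\varepsilon,x,v,w$ that does not depend on $x^*$. Define $N_\Phi(y)$ at every $y\in F$ as in Definition 2. If $T(y)^\circ\subset N_\Phi(y)$ for all $y\in F$, then $N\subset N_\Phi(x^*)$. Equality holds for the relation "$x\in F$ and $v\in T(x)^\circ$".*

*Proof.* A diagonal argument shows that $y\mapsto N_\Phi(y)$ has closed graph. Both claims then follow from the definition of $N$. □

Thus every strict CQ of such a test implies LG. This already excludes Abadie's CQ. For the constraint $x_2(x_1^2-x_2)\le0$ at the origin, $T=L=\mathbb R^2$, but $(0,1)\in N\setminus K$. For solver tests, the question is therefore whether LG can be reached by a test that is practical to verify. Section 4 answers it.

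**Theorem 1.** *A property of systems is the weakest strict CQ of some checkable condition if and only if*

1. *it implies Guignard's CQ;*
2. *it holds whenever $K=\mathbb R^n$;*
3. *it belongs to $\forall\mathbb R$.*

*Proof.* Let $\Phi$ be checkable. The property $N_\Phi\subset K$ satisfies item 1 because $T^\circ\subset N_\Phi$, and item 2 is clear. We claim that it fails exactly when

$$\begin{aligned}\mathsf H\sigma\,\mathsf H\varepsilon\ \exists(\varepsilon',x,v,w,d):\quad&0<\varepsilon'<\varepsilon,\quad \|x-x^*\|^2<\varepsilon,\quad \Phi(\varepsilon',x,v,w),\\ &\sigma\|v\|^2\le1,\quad d\in L,\quad \|d\|^2\le1,\quad v^Td\ge\sigma.\end{aligned}\tag{4}$$

Suppose that $v\in N_\Phi\setminus K$. Since $K=L^\circ$, some unit vector $d\in L$ has $v^Td>0$. For small $\sigma$ we have $v^Td>\sigma$ and $\sigma\|v\|^2<1$. The tail of the sequences defining $v\in N_\Phi$ then witnesses (4).

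Conversely, assume (4), fix a small $\sigma$, and let $\varepsilon\to0$. The vectors $v$ and $d$ stay bounded. A subsequence gives limits $v\in N_\Phi$ and $d\in L$ with $v^Td\ge\sigma$, so $v\notin K$. This proves the claim, and Lemma 1(b) gives item 3.

Now let a property $\mathcal C$ satisfy items 1–3. From a system we can compute a quantifier-free formula $\psi(w)$ that is satisfiable exactly when $\mathcal C$ fails. Let $\Phi$ be

$$\big[\,v=\nabla h(x^*)\lambda+\nabla g(x^*)\mu,\ \ \mu\ge0,\ \ \mu_jg_j(x^*)=0\ \forall j\,\big]\quad\text{or}\quad\psi(w),$$

with $\lambda,\mu$ among the auxiliary variables. The cone $K$ is closed. Hence $N_\Phi=K$ if $\mathcal C$ holds, and $N_\Phi=\mathbb R^n$ otherwise. By item 1, $T^\circ\subset N_\Phi$ in both cases. The weakest strict CQ is "$\mathcal C$ or $K=\mathbb R^n$", which equals $\mathcal C$ by item 2. □

The second half of the proof is the pattern of Scaled-PAKKT, with an arbitrary certificate of failure in place of the sign conditions of QN.

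## 3 The complexity of constraint qualifications

We use two published completeness results.

- **ETR-INV** asks whether a list of equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=1$ has a solution with all variables in $[\frac12,2]$. It is $\exists\mathbb R$-complete [1].
- Deciding $\forall a\in[0,1]^r\ \exists b\in[0,1]^{r'}:P(a,b)=0$, for integer polynomials $P$ of degree bounded by an absolute constant, is $\forall\exists\mathbb R$-complete [22].

Given an ETR-INV instance, replace each range restriction by the equation $(z_j-\frac54)^2+(z_j')^2-\frac9{16}=0$, with a new variable $z_j'$. Call the resulting quadratic equations

$$q_1(z)=\dots=q_l(z)=0, \tag{5}$$

where $z$ now lists all variables. Solvability of (5) over the reals is $\exists\mathbb R$-complete. The added equations give two further properties.

- **(P1)** If $|q_i(z)|\le1$ for all $i$, then every coordinate of $z$ lies in $(-3,3)$.
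- **(P2)** The forms $\hat q_i(z,t)$ have no common zero with $t=0$ and $z\ne0$.

For the higher classes we use sets of the form

$$Z=\{b\in[0,1]^\nu\mid \chi_1(b)=\dots=\chi_{l'}(b)=0\},\qquad A=\pi(Z). \tag{6}$$

Here the $\chi_i$ have degree at most two, and $\pi$ keeps the first $r\ge1$ coordinates. Both sets are compact.

**Lemma 2.** *(a) Deciding whether $A=[0,1]^r$ is $\forall\exists\mathbb R$-hard.*

*(b) Let $B\in\exists\mathbb R$. From an input $I$ and a number $r$ in unary, one can construct (6) in polynomial time so that*

$$A\cap\{0,1\}^r=\{a\in\{0,1\}^r\mid (I,a)\in B\}.$$

*Consequently, deciding whether $\{0,1\}^r\subset A$ is $\forall_{0,1}\exists\mathbb R$-hard. Also, $\exists\mathbb R$ is closed under existential quantification over polynomially many bits.*

*Proof.* Equations of bounded degree on a unit cube can be made quadratic by adding variables for products. The new variables lie in $[0,1]$, and $A$ does not change. Thus (a) follows from [22].

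For (b), reduce $B$ to ETR-INV. For all $a\in\{0,1\}^r$, the instance produced from $(I,a)$ is a subset of one polynomially long list of equations $E_j=0$, on a common set of variables. A polynomial-size NAND circuit computes from $a$ the bits $\beta_j$ that say which equations occur.

Introduce a variable for each gate, with the equation $w=1-w'w''$. Impose $\beta_jE_j=0$ for every $j$, and map $[\frac12,2]$ affinely onto $[0,1]$. These equations have degree at most three, and for Boolean $a$ they are solvable exactly when $(I,a)\in B$. For the last assertion, add the equations $a_j^2=a_j$. □

**Lemma 3.** *Let $e\in\mathbb R^n$. Suppose that every feasible $x$ near $x^*$ is an interior point of a differentiable curve in $F$ whose velocity at $x$ is within $C\|x-x^*\|$ of $e$. Then $v^Te=0$ for all $v\in N$.*

*Proof.* The velocity and its negative both belong to $T(x)$. So every vector of $T(x)^\circ$ is orthogonal to the velocity. Pass to the limit. □

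**Theorem 2.** *QN, EB and condition (2) are $\forall\mathbb R$-complete. Every property of systems that is implied by QN and implies LG is $\forall\mathbb R$-hard. Hardness holds for quadratic constraints.*

*Proof.* **Membership.** QN fails exactly when, for all small $\varepsilon$, there are a multiplier $(\lambda,\mu)$ as in Definition 1 and a point within $\varepsilon$ of $x^*$ satisfying its sign conditions. Indeed, one sign pattern recurs as $\varepsilon\to0$, and any one multiplier with that pattern serves for the whole subsequence. Lemma 1(b) puts QN in $\forall\mathbb R$. Linear programming decides whether $K=\mathbb R^n$, so (2) is in $\forall\mathbb R$ too.

Let $\theta(x)=\|(h(x),g(x)_+)\|$, which is differentiable at infeasible points. It is shown in [6] that EB holds if and only if $\|\nabla\theta\|$ is bounded away from zero at the infeasible points near $x^*$. We recall the argument.

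If EB holds and $y$ is a feasible point nearest to $x$, Taylor's formula gives

$$\nabla\theta(x)^T(x-y)\ge\theta(x)-C\|x-y\|^2.$$

Hence $\|\nabla\theta(x)\|\ge1/\kappa-C\|x-y\|$. Conversely, suppose that $\|\nabla\theta\|\ge\sigma$ at the infeasible points near $x^*$. A minimizer of $\theta(\cdot)+\frac\sigma2\|\cdot-x\|$ lies within $2\theta(x)/\sigma$ of $x$. For $x$ near $x^*$ it must be feasible, since otherwise $\|\nabla\theta\|\le\sigma/2$ there.

So EB fails exactly when

$$\mathsf H\varepsilon\,\exists x:\quad\|x-x^*\|^2<\varepsilon,\qquad \|\nabla h(x)h(x)+\nabla g(x)g(x)_+\|^2<\varepsilon\,\theta(x)^2.$$

Auxiliary variables make this formula of polynomial size, and Lemma 1(b) applies.

**Hardness.** From (5), build a system in the variables $(z,t,u,s_2,s_3,y)$, with $x^*=0$. Its equality constraints are

$$h_i=u_i-\hat q_i(z,t)\ \ (i\le l),\qquad h_{l+1}=s_2-t^2,\qquad h_{l+2}=s_3-s_2t,$$

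and its inequality constraints are

$$g_1=-y,\qquad g_2=y-\|u\|^2+s_3^2-\sum_{i=1}^{l+2}h_i.$$

All are of degree at most two. Put $Q(z,t)=\sum_i\hat q_i(z,t)^2-t^6$.

Suppose first that (5) has no solution. By (P2) and homogeneity, $\sum_i\hat q_i^2\ge c\|(z,t)\|^4$ for some $c>0$. Hence $Q\ge0$ near the origin.

The only nonzero multipliers in Definition 1 have all entries equal to one positive number. If QN failed, there would be points tending to $0$ at which all $h_i$, $g_1$ and $g_2$ are positive. At those points,

$$\|u\|^2-s_3^2+\sum_ih_i<y<0.$$

Moreover $u_i=\hat q_i+h_i$ and $s_3=t^3+th_{l+1}+h_{l+2}$, so

$$\|u\|^2-s_3^2=Q(z,t)+o(1)\sum_ih_i.$$

This forces $Q(z,t)<0$ near the origin, a contradiction. Thus QN holds.

Suppose next that (5) has a solution $\bar z$. The projection of $F$ on the $(z,t)$ coordinates is $D=\{Q\ge0\}$. The cone $K$ consists of the vectors whose $(z,t)$ coordinates vanish.

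For $t>0$, the point $(t\bar z,t)$ is outside $D$, because $Q=-t^6$ there. Let $\xi_t$ be a nearest point of $D$, and let $\zeta_t$ be the unit vector from $\xi_t$ toward $(t\bar z,t)$. Then $\xi_t\to0$ as $t\to0$, and $\zeta_t$ has nonpositive inner product with every tangent to $D$ at $\xi_t$.

Let $x_t$ be the feasible point above $\xi_t$ with $y=0$. Then $x_t\to0$ and $(\zeta_t,0)\in T(x_t)^\circ$. Any limit of these unit vectors belongs to $N\setminus K$, so LG fails.

Therefore every property between QN and LG holds exactly when (5) is unsolvable. By (1), this includes QN, EB and (2). □

**Theorem 3.** *Abadie's CQ and LG are $\forall\exists\mathbb R$-complete. Guignard's CQ is $\forall_{0,1}\exists\mathbb R$-complete. Hardness holds for quadratic constraints.*

*Proof.* **Membership of Abadie's CQ.** The inclusion $L\subset T$ says that, for all $d\in L$ and $\varepsilon>0$, there are $t\in(0,\varepsilon)$, $d'$ and $x\in F$ with $x=x^*+td'$ and $\|d'-d\|^2<\varepsilon$. This is a $\forall\exists$ sentence.

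**Membership of LG.** The cone $N$ is also the outer limit of the proximal normals [20, Exercise 6.18]. As in the proof of Theorem 1, LG therefore fails exactly when

$$\begin{aligned}\mathsf H\sigma\,\mathsf H\varepsilon\,\exists(x,v,d,\alpha)\,\forall z:\quad&x\in F,\quad \|x-x^*\|^2<\varepsilon,\quad d\in L,\quad \|d\|^2\le1,\quad\|v\|^2\le1,\\ &v^Td\ge\sigma,\quad\alpha>0,\quad[\,z\in F\Rightarrow v^T(z-x)\le\alpha\|z-x\|^2\,].\end{aligned}$$

Lemma 1(b) puts the failure of LG in $\exists\forall\mathbb R$.

**Membership of Guignard's CQ.** By polarity, this CQ is equivalent to $L\subset\operatorname{cl}\operatorname{conv}T$. The rational polyhedral cone $L$ is generated by integer vectors of polynomial bit size [23, Chapter 10]. It suffices to test the vectors $d\in L$ of that size, and we quantify over their bits.

For each such $d$, membership in $\operatorname{cl}\operatorname{conv}T$ is equivalent to

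$$\begin{aligned}\mathsf H\eta\,\mathsf H\sigma\,\mathsf H\varepsilon\ \exists(t_i,d^i,x^i)_{i\le n}:\quad&0<t_i<\varepsilon,\quad x^i=x^*+t_id^i\in F,\\ &\sigma\|d^i\|^2\le1,\quad\Big\|d-\sum_id^i\Big\|^2\le\eta.\end{aligned}$$

To see this, let $d\in\operatorname{cl}\operatorname{conv}T$. Carathéodory's theorem gives $n$ tangent vectors whose sum has squared distance less than $\eta$ from $d$. They can be approximated by feasible difference quotients, which witness the sentence. Conversely, for fixed $\eta$ and $\sigma$ the $d^i$ are bounded, and their limits as $\varepsilon\to0$ lie in $T$. By Lemma 1(b), each of these tests is in $\exists\mathbb R$.

**Hardness of Abadie's and Guignard's CQs.** Given (6), take variables $(t,\xi,s,y)\in\mathbb R\times\mathbb R^r\times\mathbb R\times\mathbb R^\nu$, the point $x^*=0$, and the constraints

$$0\le\xi_j\le t,\quad y_j=t\xi_j\ \ (j\le r),\qquad s=t^2,\qquad 0\le y_i\le s\ \ (i\le\nu),\qquad \hat\chi_i(y,s)=0\ \ (i\le l').$$

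The forms $\hat\chi_i$ have zero gradient at the origin. Hence

$$L=\{(t,ta,0,0)\mid t\ge0,\ a\in[0,1]^r\}.$$

The feasible set consists of the origin and the points $(t,t\pi(b),t^2,t^2b)$ with $t>0$ and $b\in Z$. Since $Z$ is compact,

$$T=\{0\}\cup\{(t,ta,0,0)\mid t\ge0,\ a\in A\}.$$

Thus Abadie's CQ holds exactly when $A=[0,1]^r$. Guignard's CQ holds exactly when $\operatorname{conv}A=[0,1]^r$, that is, when $A$ contains every vertex of the cube. Apply Lemma 2.

**Hardness of LG.** Take variables $(t,\tau,s,s',\xi,y)$, the point $x^*=0$, and the constraints

$$s=t^2,\quad s'=\tau^2,\quad 0\le\xi_j\le s,\quad y_js=\xi_js'\ \ (j\le r),\quad 0\le y_i\le s'\ \ (i\le\nu),\quad \hat\chi_i(y,s')=0\ \ (i\le l').$$

Now $L$ is the $(t,\tau)$-plane and $K=\{v\mid v_t=v_\tau=0\}$. For each $b\in Z$, the surface

$$S_b=\{(t,\tau,t^2,\tau^2,t^2\pi(b),\tau^2b)\mid t,\tau\in\mathbb R\}$$

is feasible. Every feasible point with $\tau\ne0$ lies on such a surface. The feasible points with $\tau=0$ are $(t,0,t^2,0,t^2a,0)$, with $a\in[0,1]^r$ arbitrary.

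If $A=[0,1]^r$, every feasible point lies on some $S_b$. Lemma 3, applied with $e_t$ and with $e_\tau$, gives $N\subset K$.

Otherwise choose $a\in[0,1]^r\setminus A$. Since $A$ is closed, for $t\ne0$ all feasible points near $x_t=(t,0,t^2,0,t^2a,0)$ have $\tau=0$. Hence $e_\tau\in T(x_t)^\circ$, and letting $t\to0$ gives $e_\tau\in N\setminus K$.

So LG holds exactly when $A=[0,1]^r$, and Lemma 2(a) applies. □

When $K=\mathbb R^n$, both Abadie's CQ and LG hold. Theorems 1 and 3 therefore show that either one is the *weakest* strict CQ of a checkable condition if and only if $\forall\exists\mathbb R=\forall\mathbb R$.

## 4 Limits of stopping criteria

We now ask for less: that these CQs be strict for some condition, whether or not they are its weakest strict CQ. The obstruction appears even when $x^*$ is the only degenerate feasible point.

**Theorem 4.** *Assume $\exists\mathbb R\ne\forall\mathbb R$, and let $\Phi$ be a checkable condition. There are infinitely many problems with a linear objective and quadratic constraints for which*

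1. *$x^*=0$ satisfies $\Phi$ but is not KKT;*
2. *LG, and hence Abadie's and Guignard's CQs, hold at $x^*$;*
3. *LICQ holds at every other feasible point.*

*Proof.* We first replace (5) by a nondegenerate system, by a thickening argument in the spirit of [21]. Let $P=\sum_iq_i^2$. For all sufficiently small $\eta>0$:

- the inequality $P\le\eta$ is solvable exactly when (5) is;
- $\eta$ is not a critical value of $P$.

The first statement follows from (P1) and compactness. The second holds because a polynomial has finitely many critical values. Both are expressed by formulas of polynomial length with a bounded number of quantifier blocks. By Lemma 1(a), they hold for $\eta=2^{-2^M}$, with $M$ polynomial in the size of (5).

Let $W$ be the set of $b=(z,u,\eta_0,\dots,\eta_M)$ that satisfy

$$u=q(z),\qquad\text{equations (3)},\qquad \|u\|^2\le\eta_M. \tag{7}$$

This set is nonempty exactly when (5) is solvable. By (P1), all coordinates of its points lie in $(-3,3)$.

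System (7) satisfies LICQ at every point of $W$. Indeed, its equalities define $u$ and the $\eta_j$ as functions of $z$ in triangular form. On the resulting manifold the inequality reads $P(z)\le\eta_M$, and $\eta_M$ is a regular value of $P$.

Now consider, in the variables $(t,s,y)$, the problem

$$\text{Minimize } t\quad\text{s.t.}\quad s=t^2,\qquad -3s\le y_i\le3s\ \ \forall i,\qquad \text{homogenized (7)}. \tag{8}$$

The last item means that each constraint $c(b)=0$ or $c(b)\le0$ of (7) becomes $\hat c(y,s)=0$ or $\hat c(y,s)\le0$. The feasible set is

$$F=\{0\}\cup\{(t,t^2,t^2b)\mid t\in\mathbb R,\ b\in W\}.$$

At the origin, $L$ is the $t$-axis and $K=\{v\mid v_t=0\}$. So the origin is never KKT.

If (5) is unsolvable, then $F=\{0\}$. The origin is a minimizer, so it satisfies $\Phi$.

If (5) is solvable, every feasible point lies on a feasible parabola $t\mapsto(t,t^2,t^2b)$. Lemma 3 gives $N\subset K$, which is LG. At a feasible point with $t\ne0$, the bounds on $y$ are inactive. There the map $(t,s,y)\mapsto(t,s-t^2,y/s)$ is a local diffeomorphism, so LICQ for (7) gives LICQ for (8).

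Finally, the origin satisfies $\Phi$ in (8) exactly when

$$\mathsf H\varepsilon\,\exists(\varepsilon',x,v,w):\quad 0<\varepsilon'<\varepsilon,\quad\|x\|^2<\varepsilon,\quad\|v+e_t\|^2<\varepsilon,\quad\Phi(\varepsilon',x,v,w).$$

By Lemma 1(b), this is a question in $\exists\mathbb R$.

Suppose that only finitely many problems (8) arising from solvable instances satisfied $\Phi$. Then (5) would be unsolvable exactly when (8) satisfies $\Phi$ and is outside that finite list. An $\forall\mathbb R$-complete problem would lie in $\exists\mathbb R$, giving $\exists\mathbb R=\forall\mathbb R$. This contradicts the assumption. □

The proof uses only that the accepted problems form a set in $\exists\mathbb R$ containing all local minimizers. It therefore also covers polynomial-size tests that use values or higher derivatives of a polynomial objective.

For checkable conditions, the complexity assumption cannot be weakened.

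**Theorem 5.** *The following statements are equivalent.*

1. *$\exists\mathbb R=\forall\mathbb R$.*
2. *Guignard's CQ is the weakest strict CQ of some checkable condition.*
3. *Abadie's CQ is strict for some checkable condition.*
4. *LG is strict for some checkable condition.*
5. *Among the weakest strict CQs of checkable conditions, one is implied by all the others.*

*Proof.* The implications 2 ⇒ 3 ⇒ 4 follow from (1), and 4 ⇒ 1 follows from Theorem 4.

Assume item 1. By Theorem 3, Guignard's CQ fails exactly when some polynomially long bit string passes a test in $\forall\mathbb R=\exists\mathbb R$. By Lemma 2(b), its failure is in $\exists\mathbb R$. Guignard's CQ also holds when $K=\mathbb R^n$. Theorem 1 now gives item 2.

Every weakest strict CQ implies Guignard's, so 2 ⇒ 5. For the converse, let $\mathcal C$ be as in item 5, and take any system that satisfies Guignard's CQ. Adding this one system to $\mathcal C$ preserves the three conditions of Theorem 1. The enlarged property therefore implies $\mathcal C$, so the system already satisfies $\mathcal C$. Hence $\mathcal C$ is Guignard's CQ. □

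General-purpose solvers have no formula for the data. They see values and derivatives at finitely many points, and in this setting the impossibility is unconditional.

**Definition 3.** Fix $n,m,p$ and an integer $J$. A *record* of a $C^\infty$ problem consists of the candidate $x^*$, a list of $J$ points, and all partial derivatives of all orders of $f,h,g$ at those points. The list may include $x^*$. A *$J$-point test* is an arbitrary family of sets of records $\mathcal T_\varepsilon$, $\varepsilon>0$. It *accepts* $x^*$ if the problem has a record with candidate $x^*$ in $\mathcal T_{\varepsilon_k}$ for some sequence $\varepsilon_k\to0$.

No computability or continuity is required, and the evaluation points may lie anywhere.

**Theorem 6.** *Let $n=2$, $m=1$ and $p=2$. Suppose that a $J$-point test accepts every local minimizer of every $C^\infty$ problem. Then it accepts a non-KKT point $x^*$ of a $C^\infty$ problem with a linear objective, such that LG holds at $x^*$ and LICQ holds at every other feasible point.*

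*Proof.* Let $\omega(t)=\exp(-1/t^2)$, with $\omega(0)=0$, and consider

$$\text{Minimize } t\quad\text{s.t.}\quad \omega(t)=0,\qquad y-t^2\le0,\qquad -y-t^2\le0.$$

The origin is the only feasible point, so the test accepts it. Let $(t_i^k,y_i^k)$, $i\le J$, be the evaluation points of records in $\mathcal T_{\varepsilon_k}$, with $\varepsilon_k\to0$.

Pass to a subsequence such that, for each $i$, one of two cases occurs. Either $t_i^k=0$ for all $k$, or $t_i^k\ne0$ for all $k$ and $y_i^k/(t_i^k)^2$ converges in $[-\infty,\infty]$. Choose a compact interval $I\subset(-1,1)$, with nonempty interior, that contains none of these at most $J$ limits. After finitely many $k$ are discarded, none of the ratios lies in $I$.

Choose $\phi\in C^\infty(\mathbb R)$ that equals $1$ outside $I$ and has exactly two zeros $a_1,a_2$, both simple. Replace the equality constraint by

$$\tilde h(t,y)=\omega(t)\,\phi(y/t^2)\quad(t\ne0),\qquad \tilde h(0,y)=0.$$

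For $t\ne0$, each partial derivative of $\tilde h$ is a finite sum of multiples of terms $\omega(t)t^{-j}y^i\phi^{(l)}(y/t^2)$. These tend to zero as $t\to0$, locally uniformly in $y$. Hence $\tilde h$ is $C^\infty$, and all its derivatives vanish on the line $t=0$.

Near every retained evaluation point with $t\ne0$, we have $\tilde h=\omega$. All retained records are therefore records of the new problem, and the test still accepts the origin.

The new feasible set is the union of the parabolas $y=a_1t^2$ and $y=a_2t^2$. At the origin, $K$ is the $y$-axis, so the origin is not KKT. Lemma 3 gives LG there. At every other feasible point, both inequalities are inactive and $\partial\tilde h/\partial y\ne0$, so LICQ holds. □

## 5 Conclusions

The scaled criterion of [8] returns either multipliers or evidence that quasi-normality fails. For rational polynomial constraints, every weakest strict CQ of a checkable condition can be obtained by this mechanism, with a suitable certificate of failure. Quasi-normality and the error bound have such certificates. Abadie's and Guignard's CQs do not, unless $\exists\mathbb R=\forall\mathbb R$.

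If $\exists\mathbb R\ne\forall\mathbb R$, the search for weaker strict CQs can always be continued, but no checkable condition is valid under all of LG. For smooth black-box problems, no test with a bounded number of evaluations is valid under all of LG, and this needs no conjecture.

Two restrictions remain. The conditions constructed in Theorems 1 and 5 may refer to $x^*$, and we have not characterized the weakest CQs of tests that cannot. The negative results apply to both kinds of test. Also, nothing is claimed about tests whose cost grows without bound as the tolerance vanishes.
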